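\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\Rr{{\mathcal R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Constant regressions of large orders]{Constant regressions of large orders do not characterize the gamma law: a contrast with free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For independent positive non-degenerate $X$ and $Y$, constancy of two conditional moments of $X/(X+Y)$ given $X+Y$ is known to characterize the gamma law for several pairs of small orders. We prove that this fails for every pair of distinct non-zero real orders outside a bounded set, and for the pair $(1,16)$. For free positive non-degenerate variables with trivial kernels, we prove that any two distinct non-zero orders characterize the Marchenko--Pastur law, provided the two constants are close to those of a scalar quotient. Consequently, for suitable orders and constants, the same two equations characterize the Marchenko--Pastur law in free probability and have non-gamma solutions in classical probability.
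\end{abstract}
\maketitle

\section{Introduction}

Many characterization theorems for independent random variables have counterparts for free ones. Bernstein's theorem, for instance, survives with the semicircle law in place of the Gaussian law \cite{Nica}. The correspondence has limits: the theorems of Cram\'er and of Darmois--Skitovich are false in free probability \cite{BV,Lehner}. In these examples the classical theory is the more rigid one. Here we find an exception of the opposite kind, among the regression versions of the Lukacs theorem.

Let $X$ and $Y$ be independent, positive and non-degenerate, and put $V=X+Y$ and $U=X/V$. Lukacs \cite{Lukacs} proved that $U$ and $V$ are independent exactly when $X$ and $Y$ are gamma variables with a common scale. Beginning with \cite{LL,HS}, many authors have replaced independence by two regression conditions, such as
\begin{equation}\label{cl}
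\E(U^p|V)=a,\qquad \E(U^q|V)=b,
\end{equation}
where $p,q$ are distinct and non-zero and $a,b$ are constants. These conditions characterize the gamma law for $(p,q)=(1,2)$ \cite{LL}, for $(1,-1)$ \cite{Wes} and for $(-1,-2)$ \cite{LHH}; see \cite{CH,PW} for extensions. It is natural to ask whether the particular orders matter. To our knowledge, no pair was known for which the characterization fails.

For free positive $\X$ and $\Y$ one puts $\V=\X+\Y$ and $\U=\V^{-1/2}\X\V^{-1/2}$, and considers
\begin{equation}\label{fr}
\varphi(\U^p|\V)=a,\qquad \varphi(\U^q|\V)=b.
\end{equation}
The Marchenko--Pastur law is characterized by the orders $(1,2)$, by the work of Bo\.zejko and Bryc \cite{BB}, and by the orders $(1,-1)$, by a theorem of Szpojankowski \cite{Szp}, which is our starting point. Subordination and Boolean cumulants were later applied to problems of this type in \cite{EFS,SW}.

We prove that in classical probability the characterization is a phenomenon of small orders. For every pair $(p,q)$ outside a bounded set, \eqref{cl} has non-gamma solutions with positive analytic densities and exponential tails (Theorem \ref{main}). In particular, only finitely many pairs of integers characterize the gamma law. We do not compute the bound, but we show that $(1,16)$ already fails. In free probability, \eqref{fr} characterizes the Marchenko--Pastur law for every pair of orders, among non-degenerate variables with trivial kernels, provided $(a,b)$ is close to a point $(c^p,c^q)$ with $0<c<1$ (Theorem \ref{free}). The two results overlap. For each $p$ and all sufficiently large $|q|$, there are constants for which the free characterization holds and the classical one fails (Theorem \ref{contrast}).

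The counterexamples are gamma densities multiplied by periodic functions of the logarithm. Log-periodic solutions are familiar from Linnik's theory of identically distributed linear forms \cite{KLR}. Our equations are non-linear, and we solve them by a Hopf bifurcation argument, using topological degree in place of transversality in the spirit of \cite{AY}. The main work is to locate a bifurcation point for every large pair of orders. The free theorem combines an a priori norm estimate with the mixed cumulants $\Rr_{n+1}(T,\V,\ldots,\V)$, which also underlie the proof in \cite{Szp}.

Section 2 collects notation and auxiliary lemmas. The three theorems are stated and proved in Section 3.

\section{Preliminaries}

The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, and put $\|T\|_2=\varphi(T^*T)^{1/2}$ and $T^\circ=T-\varphi(T)$. The operators affiliated with $\mathcal A$ form a $*$-algebra in which every element with trivial kernel is invertible. Self-adjoint affiliated operators are called free if their spectral algebras are free. We write $\varphi(\cdot|\V)$ for the conditional expectation onto the algebra of $\V$, extended to integrable operators. Integrability of $\U^p$ and $\U^q$ is part of condition \eqref{fr}.

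We denote free cumulants by $\Rr_n$ and refer to \cite{NS} for their properties. Mixed cumulants of free variables vanish, as do cumulants of order at least two with a scalar entry. M\"obius inversion gives
\begin{equation}\label{cumb}
|\Rr_n(T_1,\ldots,T_n)|\le 16^n\|T_1\|\cdots\|T_n\|.
\end{equation}
The Marchenko--Pastur law $\nu(\lambda,\sigma)$ has cumulants $\lambda\sigma^n$. For $\lambda>1$ its support is $[\sigma(\sqrt\lambda-1)^2,\sigma(\sqrt\lambda+1)^2]$. We use the free Lukacs property \cite{SzpL}: if $\X$ and $\Y$ are free with laws $\nu(\lambda_1,\sigma)$ and $\nu(\lambda_2,\sigma)$, where $\lambda_1+\lambda_2>1$, then $\U$ and $\V$ are free.

The first lemma is a simple instance of the Khintchine type inequalities for free products \cite{RX}.

\begin{lemma}\label{prod}
If $S,T\in\mathcal A$ are self-adjoint, centred and free, then
$$\|ST\|\le\|S\|_2\|T\|+\|S\|\|T\|_2.$$
\end{lemma}
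\begin{proof}
In the $L^2$ space of the algebra generated by $S$ and $T$, let $\Pi$ project onto the closed span of the alternating centred words whose first letter is a function of $S$. By freeness, $\|S(1-\Pi)\|\le\|S\|_2$ and $\|T\Pi\|\le\|T\|_2$. Now write $ST=S(1-\Pi)T+S(T\Pi)^*$.
\end{proof}

For bounded free $\X,\Y$ and $T\in\mathcal A$, define the formal series
$$\Psi(T)=\sum_{n\ge0}\Rr_{n+1}(T,\V,\ldots,\V)z^n.$$
It depends on $T$ only through the numbers $\varphi(T\V^n)$. Hence it is constant whenever $\varphi(T|\V)$ is scalar. A block of a non-crossing partition is \emph{inner} if it lies between two elements of another block, and \emph{outer} otherwise. The next identity has the form of the conditionally free moment formula of \cite{BLS}.

\begin{lemma}\label{word}
Let $W=W_1\cdots W_k$ with $W_i\in\{\X^\circ,\Y^\circ\}$. Then
$$\Psi(W)=\sum_{\pi\in NC(k)}\ \prod_{B\ \mathrm{outer}}K_B(z)\prod_{B\ \mathrm{inner}}K_B(0).$$
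Here $K_B(z)=\sum_{n\ge0}\Rr_{|B|+n}(T)z^n$ if all $W_i$, $i\in B$, are the same letter $T$, and $K_B=0$ otherwise.
\end{lemma}
\begin{proof}
By the formula for products as arguments \cite[Theorem 11.12]{NS}, $\Rr_{n+1}(W,\V,\ldots,\V)$ is the sum of $\Rr_{\tilde\pi}(W_1,\ldots,W_k,\V,\ldots,\V)$ over those $\tilde\pi\in NC(k+n)$ all of whose blocks meet $\{1,\ldots,k\}$. Such a partition is determined by its restriction $\pi\in NC(k)$ and by the number of new points attached to each block. These numbers are zero for inner blocks, and arbitrary with sum $n$ for outer blocks. It remains to use the vanishing of mixed cumulants.
\end{proof}

We turn to the tools for the classical problem. For $r,x,t>0$ and real $\theta$, put
$$(z)_r=\frac{\Gamma(z+r)}{\Gamma(z)},\qquad E_r(x,\theta)=\frac{(x+i\theta)_r}{(x)_r},\qquad w=w(t)=1+it,\qquad \ell=\log w,$$
with principal logarithms and powers. Note that $|\ell|\le t$, and that $|\ell|$ is comparable to $\log(1+t)$. If $t>t'>0$, then $|w(nt)/w(nt')|$ increases with $n$.

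\begin{lemma}\label{gam}
Let $r,x,t,\theta>0$.
\begin{enumerate}
\item[(i)] With an absolute constant $\kappa$,
$$\kappa\min(1,|\ell|,r|\ell|)\le|1-w^{-r}|\le\min(2,r|\ell|).$$
\item[(ii)] We have
$$|E_r(x,\theta)|^2=\prod_{j\ge0}\frac{1+\theta^2/(x+j)^2}{1+\theta^2/(x+r+j)^2}>1.$$
This quantity is strictly increasing in $r$ and $\theta$, and strictly decreasing in $x$.
\item[(iii)] For fixed $r$, $E_r(x,\theta)/(i\theta)^r\to1/(x)_r$ as $\theta\to\infty$, locally uniformly in $x$.
\item[(iv)] For fixed $r$, $(E_r(x,\theta)-1)/(w(\theta/x)^r-1)\to1$ as $x\to\infty$, uniformly in $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The upper bound in (i) holds because $\re\ell>0$. The lower bound is clear if $r|\ell|\le\pi$. Otherwise use $|1-w^{-r}|\ge1-e^{-r\re\ell}$ and $\re\ell\ge\kappa|\ell|\min(1,|\ell|)$.

Part (ii) follows from the product formula for $\Gamma$, since $\log(1+\theta^2/x^2)$ is decreasing and strictly convex in $x$. Part (iii) is Stirling's formula.

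For (iv), let $\psi=\Gamma'/\Gamma$. Then
\begin{equation}\label{psi}
\log E_r(x,\theta)=i\int_x^{x+r}\!\!\int_0^\theta\psi'(u+iv)\,dv\,du,\qquad \psi'(z)=\frac1z+O(|z|^{-2})\quad(\re z\ge1).
\end{equation}
With $t=\theta/x$ this gives $E_r(x,\theta)=w^r\big(1+O(\min(1,t)/x)\big)$. Now apply the lower bound in (i).
\end{proof}

Let $\Omega$ be a closed rectangle. We say that a continuous $F:\Omega\to\C$ has a \emph{stable zero} if every continuous function sufficiently close to $F$ in the uniform norm vanishes somewhere. By degree theory, this holds if $F$ is $C^1$ and has an interior zero with non-zero Jacobian. By the Poincar\'e--Miranda theorem, it also holds if $\re F$ has opposite strict signs on one pair of opposite sides, and $\im F$ on the other pair. The property is preserved by small perturbations and by multiplication by a continuous non-vanishing function. If $F$ has it, so does $e^F-1$.

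\section{Main Results}

\subsection{Independent random variables}

\begin{theorem}\label{main}
There is $R<\infty$ with the following property. Let $p,q$ be distinct non-zero real numbers such that $\max(|p|,|q|)\ge R$ or $(p,q)=(1,16)$. Then there are independent positive random variables $X$ and $Y$, neither of them gamma distributed, which satisfy \eqref{cl} for some constants $a,b$. Their densities have the form
\begin{equation}\label{dens}
u^{\alpha-1}e^{-u}A(\log u),\qquad u^{\beta-1}e^{-u}B(\log u),
\end{equation}
where $\alpha,\beta>0$ and $A,B$ are positive, non-constant, real-analytic and periodic.
\end{theorem}

We first reduce to positive orders by the change of measure used in \cite{CH,PW}. Let $r_0=\min(0,p,q)$ and write $\{0,p,q\}-r_0=\{0,p',q'\}$ with $0<p'<q'$. Then $q'\ge\max(|p|,|q|)$. Take a solution of the form \eqref{dens} for $(p',q')$, multiply the density of $X$ by $u^{-r_0}$, and normalize. The new quotient and sum satisfy
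\begin{equation}\label{tilt}
\E(\tilde U^r|\tilde V=v)=\frac{\E(U^{r-r_0}|V=v)}{\E(U^{-r_0}|V=v)},
\end{equation}
which is constant for $r=p,q$.

For the rest of this subsection we therefore assume $0<p<q$, and we put $m=q-p$. Define
$$\Phi(x,\theta)=\frac{E_q(x,\theta)-1}{E_p(x,\theta)-1},\qquad D_n=\Phi(\alpha,n\theta)-\Phi(\lambda,n\theta).$$
Counterexamples will branch off from self-intersections of the curve $x\mapsto\Phi(x,\theta)$.

\begin{proposition}\label{bif}
Let $\alpha,\lambda,\theta$ be continuous functions on a closed rectangle $\Omega$, with $0<\alpha<\lambda$ and $\theta>0$. Assume that $D_1$ has a stable zero and that $D_n$ has no zero for $n\ge2$. Then for every small $\eps>0$ there are a point of $\Omega$ and a solution of \eqref{cl} of the form \eqref{dens}, with $\beta=\lambda-\alpha$ and
$$a=\frac{(\alpha)_p}{(\lambda)_p}+O(\eps^2),\qquad b=\frac{(\alpha)_q}{(\lambda)_q}+O(\eps^2).$$
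\end{proposition}
\begin{proof}
All estimates below are uniform on $\Omega$. Fix $K>\frac\pi2\max\theta$ and put $\omega_n=(1+|n|)^qe^{K|n|}$. Consider two-sided complex sequences with $x_0=y_0=1$, $x_{-n}=\bar x_n$ and $y_{-n}=\bar y_n$. They are parametrized by $\zeta=(x_n,y_n)_{n\ge1}$, with the norm $\|\zeta\|=\sum_{n\ge1}(|x_n|+|y_n|)\omega_n$. Let $\gamma_z(u)=u^{z-1}e^{-u}/\Gamma(z)$ and
$$f=\sum_jx_j\gamma_{\alpha+ij\theta},\qquad g=\sum_ky_k\gamma_{\beta+ik\theta}.$$
By Stirling's formula, $|\gamma_{\alpha+ij\theta}|\le Ce^{K'|j|}\gamma_\alpha$ for some $K'<K$, and likewise for $\beta$. Thus $f/\gamma_\alpha$ and $g/\gamma_\beta$ are real-analytic periodic functions of $\log u$, and they are positive when $\|\zeta\|$ is small. Let $X$ and $Y$ be independent with densities proportional to $f$ and $g$. Then
$$\E(U^r|V=v)=\frac{((u^rf)*g)(v)}{v^r(f*g)(v)}.$$
We have $u^r\gamma_z=(z)_r\gamma_{z+r}$ and $\gamma_z*\gamma_{z'}=\gamma_{z+z'}$. Hence this quotient equals the constant $c_r(\alpha)_r/(\lambda)_r$ provided that, for every integer $n$,
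\begin{equation}\label{modes}
\sum_{j+k=n}x_jy_k\left(\frac{E_r(\alpha,j\theta)}{E_r(\lambda,n\theta)}-c_r\right)=0.
\end{equation}

We solve \eqref{modes} for $r=p,q$. The equation with $n=0$ defines a real number $c_r=1+O(\|\zeta\|^2)$. The equations with $n<0$ are conjugate to those with $n>0$. The latter read
\begin{equation}\label{lin}
L_n\binom{x_n}{y_n}=N_n(\zeta),\qquad
L_n=\begin{pmatrix}e_p/d_p-1&1/d_p-1\\ e_q/d_q-1&1/d_q-1\end{pmatrix},
\end{equation}
where $e_r=E_r(\alpha,n\theta)$, $d_r=E_r(\lambda,n\theta)$, and $N_n$ collects the non-linear terms. By Lemma \ref{gam}(ii) and (iii), for $j+k=n$,
$$\omega_n\left|\frac{E_r(\alpha,j\theta)}{E_r(\lambda,n\theta)}\right|\le C(1+|n|)^{q-r}(1+|j|)^re^{K|n|}\le C\omega_j\omega_k.$$
Also $\omega_n\le\omega_j\omega_k$. So on a ball of small radius $s$, the map $N=(N_n)$ takes values in our sequence space, has norm $O(s^2)$ and has Lipschitz constant $O(s)$. By dominated convergence, $N(\zeta)$ depends continuously on the point of $\Omega$.

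A direct computation gives
$$\det L_n=\frac{(e_p-1)(d_p-1)}{d_pd_q}\,D_n.$$
By Lemma \ref{gam}(iii), $L_n$ converges uniformly to a matrix with determinant $(\lambda)_q/(\alpha)_q-(\lambda)_p/(\alpha)_p$. This is positive because $\psi$ is increasing. Hence the matrices $L_n^{-1}$, $n\ge2$, are uniformly bounded.

For $n=1$, replace the second equation in \eqref{lin} by $x_1=\eps$. The modified matrix is invertible, since $|d_p|>1$. By the contraction principle, the modified system has a solution $\zeta=O(\eps)$ which is continuous on $\Omega$. After eliminating $y_1$, the omitted equation becomes
$$\eps\,\frac{e_p-1}{d_q}\,D_1+O(\eps^2)=0.$$
Since $D_1$ has a stable zero, this holds at some point of $\Omega$ when $\eps$ is small.

The function $A$ is non-constant because $x_1\ne0$. If $B$ were constant, \eqref{modes} would give $c_p=1$ and $E_p(\alpha,\theta)=E_p(\lambda,\theta)$, contrary to Lemma \ref{gam}(ii). Finally, a ratio of two gamma densities is periodic in $\log u$ only when it is constant. So neither law is gamma.
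\end{proof}

For large $x$, the function $\Phi$ is approximated by a single elementary curve,
$$h(t)=\frac{w^q-1}{w^p-1}=w^m\,\frac{1-w^{-q}}{1-w^{-p}},\qquad t>0.$$
We say that $(p,q)$ \emph{has a crossing} if there is a closed rectangle $\Omega\subset\{(t,t'):t>t'>0\}$ on which $h(t)-h(t')$ has a stable zero and $h(nt)\ne h(nt')$ for all $n\ge2$.

\begin{lemma}\label{cross}
If $(p,q)$ has a crossing, then there are $c\in(0,1)$ and a sequence of solutions of \eqref{cl} of the form \eqref{dens} for which $(a,b)\to(c^p,c^q)$.
\end{lemma}
\begin{proof}
On $\Omega$ we have $h(nt')/h(nt)\to(t'/t)^m<1$ uniformly as $n\to\infty$. So these ratios stay a positive distance from $1$ for $n\ge2$. Take a large constant $\theta$ and put $\alpha=\theta/t$ and $\lambda=\theta/t'$. By Lemma \ref{gam}(iv), as $\theta\to\infty$,
$$\Phi(\alpha,n\theta)/h(nt)\to1,\qquad \Phi(\lambda,n\theta)/h(nt')\to1,$$
uniformly in $n\ge1$ and on $\Omega$. Thus Proposition \ref{bif} applies for all large $\theta$. Since $(\alpha)_r/(\lambda)_r=(t'/t)^r+o(1)$, we finish by choosing $\eps$ small for each $\theta$ and passing to a subsequence along which $t'/t$ converges.
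\end{proof}

\begin{lemma}\label{exist}
The pair $(1,16)$ has a crossing. So do all but finitely many terms of any sequence of pairs with $q\to\infty$ for which either $p\le q^{1/3}$ throughout, or $p/q\to1$.
\end{lemma}
\begin{proof}
Write $\tilde h=(p/q)h$.

\emph{The pair $(1,16)$.} Here $\tilde h(t)=(w^{16}-1)/(16it)$, and $|\tilde h|\le|w|^{15}$. Let
$$t\in[\tan(5\pi/32),\tan(11\pi/64)],\qquad t'\in[t_0,1/8],$$
with $t_0>0$ small. From $|z^2-1|\ge2|\im z|$ with $z=w^8$ we get $|\tilde h(t')|\ge1-7t'^2$. Hence $0.89<|\tilde h(t')|<1.13$. At the left and right endpoints of the $t$-interval, $|\tilde h(t)|$ equals $0.880\ldots$ and $1.29\ldots$, respectively.

Next, $w(t)^{16}=\varrho e^{i\chi}$ with $\pi/2\le\chi\le3\pi/4$ and $7.4<\varrho<11.7$. Therefore
$$\arg\tilde h(t)=\chi-\frac\pi2+\arctan\frac{\sin\chi}{\varrho-\cos\chi}\in(0.05,\,0.93).$$
On the other interval $\re\tilde h(t')>0$, the argument tends to $0$ as $t'\to0$, and $\arg\tilde h(1/8)=0.954\ldots$. So $\log\tilde h(t)-\log\tilde h(t')$ satisfies the Poincar\'e--Miranda conditions, and $h(t)-h(t')$ has a stable zero.

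For $n\ge2$ we have $nt>1$, so $|\tilde h(nt)|\ge|w(nt)|^{15}/17$. It follows that
$$|h(nt)/h(nt')|\ge(32/17)^{15/2}/17>1.$$

\emph{The case $p\le q^{1/3}$.} Here and below, limits in $\xi$ and $\eta$ are locally uniform. With $S(z)=(e^z-1)/z$ we have $\tilde h=S(q\ell)/S(p\ell)$. Hence
$$\tilde h(\eta/q)\to S(i\eta)=e^{i\eta/2}\,\frac{\sin(\eta/2)}{\eta/2}.$$
By the intermediate value theorem, there is $T$ with $T^2\sim q^{-1}\log q$ and $|w(T)|^q=\frac2\pi qT$. For $t=T+\xi/q$ we have $p\ell\to0$ and
$$\tilde h(t)=(1+o(1))\,e^{i\xi}\,\frac{w(T)^q}{iqT}.$$
After shifting $T$ by at most $2\pi/q$, we may assume that $\tilde h(T+\xi/q)\to\frac{2i}\pi e^{i\xi}$.

The function $\frac{2i}\pi e^{i\xi}-S(i\eta)$ vanishes at $(0,\pi)$. Its Jacobian there is non-zero, because $|S(i\eta)|$ has non-zero derivative at $\pi$. A small square around this point therefore gives a stable zero of $h(t)-h(t')$, where $t=T+\xi/q$ and $t'=\eta/q$.

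For $n\ge2$ we have $|1-w(nt)^{-q}|\ge1/2$. Lemma \ref{gam}(i) and concavity of $\log(1+t)$ give
$$\frac{|1-w(nt')^{-p}|}{|1-w(nt)^{-p}|}\ge\frac{\kappa t'}{(1+p)t}.$$
Consequently, for large $q$,
$$\left|\frac{h(nt)}{h(nt')}\right|\ge\frac{\kappa t'}{(1+p)t}\left|\frac{w(2t)}{w(2t')}\right|^m\ge q^{-1/3-1/2+2+o(1)}>1.$$

\emph{The case $p/q\to1$.} It suffices to treat subsequences along which $m\to m_0\in[0,\infty]$. Put
$$k(t)=\frac{h(t)-1}m=\frac{w^m-1}{m(1-w^{-p})},\qquad t'=\tan\Big(\frac{2\pi}p+\frac\eta{p^2}\Big).$$
For fixed $n\ge1$ we have $p\ell(nt')=2\pi in+(2\pi^2n^2+in\eta+o(1))/p$ and $m\ell(nt')\to0$. Hence
\begin{equation}\label{loop}
k(nt')\to k_n(\eta),\qquad\text{where}\quad \frac1{k_n(\eta)}=\frac\eta{2\pi}-i\pi n.
\end{equation}
Let $\mathcal D=\{z\ne0:\im(1/z)<-\pi\}$, the open disc with diameter $[0,i/\pi]$. Then $k_1$ is a regular parametrization of $\partial\mathcal D\setminus\{0\}$, while $k_n$ takes values in $\mathcal D$ for $n\ge2$. Moreover, for $p\ge1$ and all $t>0$, Lemma \ref{gam}(i) gives
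\begin{equation}\label{unif}
|h(t)w^{-m}-1|=\frac{|1-w^{-m}|}{|w^p-1|}\le\frac{m|\ell|}{|w^p-1|}\le C_0m,
\end{equation}
with an absolute constant $C_0$.

Suppose first that $m_0=\infty$. Choose $T$ with $|w(T)|^m=m/(2\pi)$, so that $T^2\sim2m^{-1}\log m$ and $|w(T)|^{-p}\to0$. After shifting $T$ by $O(1/m)$, we have $k(T+\xi/m)\to e^{i\xi}/(2\pi)$. This circle meets $\partial\mathcal D$ transversally, which gives a stable zero with $t=T+\xi/m>t'$. For $n\ge2$ we have $|h(nt)|\ge|w(nt)|^m/2$, and \eqref{unif} yields
$$\left|\frac{h(nt)}{h(nt')}\right|\ge\frac{|w(2t)/w(2t')|^m}{2(1+C_0m)}=m^{3+o(1)}>1.$$

Suppose now that $m_0<\infty$. Locally uniformly in $t>0$, $k(t)$ tends to $k_0(t)=(w^{m_0}-1)/m_0$, understood as $\ell$ if $m_0=0$. The function $k_0$ does not vanish, lies in $\mathcal D$ for small $t$, and tends to infinity with $t$. Let $T=\sup\{t:k_0(t)\in\mathcal D\}$. The real-analytic function $\im(1/k_0)+\pi$ changes sign at $T$. Thus $1/k_0(t)-1/k_1(\eta)$ satisfies the Poincar\'e--Miranda conditions on $[T-\delta,T+\delta]\times[-M,M]$, for small $\delta<T/2$ and large $M$. This gives the stable zero.

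On this rectangle $k_0(nt)\notin\mathcal D$ for $n\ge2$. By \eqref{loop}, for each fixed $n\ge2$ we have $h(nt)\ne h(nt')$ once $q$ is large. It remains to treat large $n$ uniformly. At points $u\ge T$, the third expression in \eqref{unif} is at most $m|\ell|/(p\re\ell)\le Cm/p$. As $m$ is bounded, for large $q$ and all $n\ge2$ we obtain
$$|h(nt)|\ge e^{-m}|w(nt)|^m,\qquad |h(nt')|\le e^{C_0m}|w(nt')|^m.$$
Choose $n_0\ge2$ with $|w(n_0T/2)|>2e^{C_0+1}$. Since $t'\to0$, for large $q$ we have $|w(nt)/w(nt')|>e^{C_0+1}$ at $n=n_0$, and hence for all $n\ge n_0$. For these $n$ we get $|h(nt)|>|h(nt')|$.
\end{proof}

Crossings cannot cover all pairs, since for $q=2p$ the curve $h=1+w^p$ is injective. For the remaining orders we keep $\alpha$ finite and let only $\lambda$ tend to infinity.

\begin{lemma}\label{mid}
Consider a sequence of pairs with $q\to\infty$, $p\ge q^{1/3}$ and $p/q\to\rho<1$. For all but finitely many terms, there are $\Omega,\alpha,\lambda,\theta$ satisfying the assumptions of Proposition \ref{bif}.
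\end{lemma}
\begin{proof}
Put $L=\log(q/p)\in[\kappa,\log q]$ and $\delta=1/\log q$. On the rectangle
$$\Omega=\{(\alpha,s):\ \delta p\le\alpha\le2\delta p,\ |s-1|\le\delta^2\}$$
let $P=\alpha+p$, $Q=\alpha+q$ and $l=\log(Q/P)\ge\kappa$. Define $\theta>0$ by
$$\frac{\theta^2}2\Big(\frac1P-\frac1Q\Big)=sL.$$
Then $\kappa p\le\theta^2\le Cp\log q$ and $\theta/\alpha\to0$. Keeping the factors with $j\le\alpha$ in Lemma \ref{gam}(ii), we find
$$\log|E_p(\alpha,\theta)|\ge\kappa\theta^2/\alpha\ge\kappa\log q.$$
By monotonicity in $r$ and $\theta$, it follows that, uniformly in $n\ge1$,
\begin{equation}\label{fact}
\Phi(\alpha,n\theta)=E_m(P,n\theta)\,\frac{1-1/E_q(\alpha,n\theta)}{1-1/E_p(\alpha,n\theta)}=E_m(P,n\theta)\big(1+O(q^{-\kappa})\big).
\end{equation}
For $n=1,2$, formula \eqref{psi} gives
\begin{equation}\label{expn}
\log E_m(P,n\theta)=in\theta l+n^2sL+O(\theta^3/P^2+\theta/P),
\end{equation}
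and the error is $O(q^{-1/7})$. Thus $(p/q)\Phi(\alpha,\theta)=e^G$, where $G$ is continuous and
$$G=(s-1)L+i\theta l+O(q^{-\kappa}),\qquad \theta l=\sqrt{2sLm}\,\frac{l}{2\sinh(l/2)}.$$

The real part of $G$ has opposite signs on the sides $s=1\pm\delta^2$. As $\alpha$ goes from $\delta p$ to $2\delta p$, the number $l$ decreases by at least $\kappa\delta$. The logarithmic derivative of $l/\sinh(l/2)$ is at most $-\kappa$ in our range, and $s$ varies only by $O(\delta^2)$. Hence the minimum of $\theta l$ on the side $\alpha=2\delta p$ is at least $1+\kappa\delta$ times its maximum on the side $\alpha=\delta p$. Since $\theta l\ge\kappa\sqrt p$, the gap between them tends to infinity. So $G-2\pi ij$ satisfies the Poincar\'e--Miranda conditions for some integer $j$, and $\Phi(\alpha,\theta)-q/p$ has a stable zero.

By \eqref{fact}, \eqref{expn} and monotonicity in $\theta$, we also have, for large $q$,
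$$|\Phi(\alpha,n\theta)|\ge e^{4sL+o(1)}>q/p\qquad(n\ge2).$$

Now fix such a pair $(p,q)$, and take $\lambda$ to be a large constant. In this paragraph constants may depend on $p$ and $q$. By Lemma \ref{gam}(iv), $\Phi(\lambda,n\theta)\to q/p$ as $\lambda\to\infty$, uniformly on $\Omega$ for each $n$. This settles the conditions on any finite number of the $D_n$. Lemma \ref{gam} also gives
$$|\Phi(\alpha,n\theta)|\ge\kappa n^m,\qquad |\Phi(\lambda,n\theta)|\le C(1+n\theta/\lambda)^m$$
for all $n\ge1$ and all large $\lambda$. So $D_n\ne0$ whenever $n$ and $\lambda$ both exceed a fixed bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The pair $(1,16)$ is covered by Lemmas \ref{cross} and \ref{exist}. If no $R$ existed, then by \eqref{tilt} there would be a sequence of pairs $0<p<q$, with $q\to\infty$, admitting no solution of the form \eqref{dens}. Pass to a subsequence along which $p/q$ converges, and either $p\le q^{1/3}$ throughout or $p\ge q^{1/3}$ throughout. This subsequence is covered by Lemma \ref{exist} or by Lemma \ref{mid}. Then Lemma \ref{cross} or Proposition \ref{bif} gives a contradiction.
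\end{proof}

\subsection{Free random variables}

In the next theorem only the two constants are restricted. The variables may be unbounded, and their laws are not assumed to be close to Marchenko--Pastur laws.

\begin{theorem}\label{free}
Let $p,q$ be distinct non-zero real numbers and let $0<c<1$. There is $\delta>0$ with the following property. Let $\X$ and $\Y$ be free positive operators affiliated with $(\mathcal A,\varphi)$, with trivial kernels and not both scalar. If \eqref{fr} holds with $|a-c^p|+|b-c^q|<\delta$, then $\X$ and $\Y$ have laws $\nu(\lambda_1,\sigma)$ and $\nu(\lambda_2,\sigma)$ for some $\lambda_1,\lambda_2>1$ and $\sigma>0$.
\end{theorem}
\begin{proof}
Constants in this proof depend only on $p,q,c$. We may assume $p<q$. The function
$$F(u)=\frac{(u/c)^q-1}q-\frac{(u/c)^p-1}p$$
satisfies $F(c)=0$ and $F''(c)>0$, and $F'(u)$ has the sign of $u-c$. So $F(u)\ge\kappa(u-c)^2$ on $(0,1]$. By \eqref{fr},
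\begin{equation}\label{var}
\varphi\big((\U-c)^2|\V\big)\le\eps^2,\qquad\text{where }\eps^2=C\delta.
\end{equation}

\emph{Step 1: the variables are bounded.} Let $P$ and $Q$ be the spectral projections of $\X$ and $\Y$ for $(M,\infty)$. Their traces tend to $0$ as $M\to\infty$. By Lemma \ref{prod}, applied to $P^\circ$ and $Q^\circ$, we can choose $M$ with $\|PQ\|\le1/2$. Then $P+Q\le3/2$, and
$$\X^{-1}+\Y^{-1}\ge(2-P-Q)/M\ge1/(2M).$$
Consequently
$$\U(1-\U)=\V^{-1/2}(\X^{-1}+\Y^{-1})^{-1}\V^{-1/2}\le2M\V^{-1}.$$
On the other hand, $u(1-u)\ge c(1-c)-|u-c|$ on $[0,1]$. So \eqref{var} gives $\varphi(\U(1-\U)|\V)\ge c(1-c)-\eps>0$ for small $\eps$. Testing both inequalities on the spectral projection of $\V$ for $(v,\infty)$ shows that this projection vanishes for large $v$.

\emph{Step 2: the variables are close to scalars in norm.} Rescale so that $\|\V\|=1$, and let $T=(1-c)\X-c\Y=\V^{1/2}(\U-c)\V^{1/2}$. Then $T^2\le\V^{1/2}(\U-c)^2\V^{1/2}$, so $\varphi(T^2|\V)\le\eps^2$. Hence
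$$|\varphi(T)|\le\eps,\qquad\varphi\big((T^\circ)^2|\V\big)\le4\eps^2,\qquad\|\X^\circ\|_2+\|\Y^\circ\|_2\le C\eps.$$
Put $N=\max(\|\X^\circ\|,\|\Y^\circ\|)$. Lemma \ref{prod} gives $\|\X^\circ\Y^\circ\|\le C\eps N$. Expanding $(T^\circ)^2$, we obtain
$$(\V^\circ)^2\le2(\X^\circ)^2+2(\Y^\circ)^2\le C(T^\circ)^2+C\eps N.$$
Conditioning on $\V$ gives $\|\V^\circ\|^2\le C(\eps^2+\eps N)$. Since $N^2\le\|\V^\circ\|^2+2\|\X^\circ\Y^\circ\|$, we conclude that $N\le C\eps$.

Now rescale so that $\varphi(\V)=1$. We still have $N\le C\eps$, and $x=\varphi(\X)$ satisfies $|x-c|\le C\eps$. Put $y=1-x$ and $\sigma=\Rr_2(\V)\in(0,C\eps^2]$.

\emph{Step 3: comparison of cumulants.} Let $\X',\Y'$ be free with laws $\nu(x/\sigma,\sigma)$ and $\nu(y/\sigma,\sigma)$. We mark all objects attached to this pair with a prime. Its centred variables also have norms $O(\eps)$. Choose $\eta=C\eps$ at least $64$ times each of the four centred norms. Put
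$$\xi_j=\Rr_j(\X)-\Rr_j(\X'),\quad\upsilon_j=\Rr_j(\Y)-\Rr_j(\Y'),\quad\Delta=\sum_{j\ge2}(|\xi_j|+|\upsilon_j|)\eta^{-j}.$$
By construction $\xi_2+\upsilon_2=0$.

Give power series the submultiplicative norm $\|\sum h_nz^n\|=\sum|h_n|\eta^{-n}$, and let $\|\cdot\|_+$ denote the same sum over $n\ge1$. By \eqref{cumb}, $\Delta$ is finite and $\Psi,\Psi'$ are continuous for the operator norm. In Lemma \ref{word} we have
$$\|K_B\|,\|K'_B\|\le\eta^{|B|},\qquad\|K_B-K_B'\|\le\eta^{|B|}\Delta.$$
As $|NC(k)|\le4^k$, every word of length $k$ satisfies
\begin{equation}\label{lip}
\|\Psi(W)-\Psi'(W')\|\le k(4\eta)^k\Delta.
\end{equation}

The span of $1,u^p,u^q$ contains functions $F_j(u)=(u-x)^j+O((u-x)^{j+1})$, $j=1,2$, with coefficients bounded uniformly for $x$ near $c$. The series $\Psi(F_j(\U))$ are constant by \eqref{fr}. The series $\Psi'(F_j(\U'))$ are constant by the free Lukacs property.

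Let $Z=y\X^\circ-x\Y^\circ$. Then $\U-x=\V^{-1/2}Z\V^{-1/2}$ and $\V=1+\X^\circ+\Y^\circ$. Expanding in words in $\X^\circ,\Y^\circ$ gives, for small $\eps$, the norm convergent series
$$F_j(\U)=Z^j+\sum_{|W|>j}c_{j,W}W,\qquad\sum_{|W|=k}|c_{j,W}|\le C^k.$$
The coefficients are the same for the primed pair. So \eqref{lip} implies
\begin{equation}\label{two}
\|\Psi(Z^j)-\Psi'(Z'^j)\|_+\le C\eta^{j+1}\Delta,\qquad j=1,2.
\end{equation}
By Lemma \ref{word},
\begin{align*}
\Psi(Z)&=\sum_{j\ge2}\big(y\Rr_j(\X)-x\Rr_j(\Y)\big)z^{j-1},\\
\Psi(Z^2)&=\Psi(Z)^2+\sum_{j\ge2}\big(y^2\Rr_j(\X)+x^2\Rr_j(\Y)\big)z^{j-2}.
\end{align*}
In particular $\Psi'(Z')=0$ and $\|\Psi(Z)\|\le\eta$. Thus \eqref{two} with $j=1$ gives $\|\Psi(Z)^2\|\le C\eta^3\Delta$. Using both cases of \eqref{two}, we get
$$\sum_{j\ge2}|y\xi_j-x\upsilon_j|\eta^{-j}+\sum_{j\ge3}|y^2\xi_j+x^2\upsilon_j|\eta^{-j}\le C\eta\Delta.$$
For $j\ge3$ the two linear forms have determinant $xy\ge\kappa$. For $j=2$ we have $y\xi_2-x\upsilon_2=\xi_2=-\upsilon_2$. Therefore $\Delta\le C\eta\Delta$, which forces $\Delta=0$ when $\delta$ is small. So $\X,\Y$ have the same laws as $\X',\Y'$.
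\end{proof}

\subsection{Comparison of the two problems}

\begin{theorem}\label{contrast}
Let $(p,q)=(1,16)$, or let $p\ne0$ be arbitrary and $|q|$ be sufficiently large in terms of $p$. Then there are constants $a,b$ for which both of the following hold.
\begin{enumerate}
\item[(i)] Equations \eqref{fr} have a solution in free positive variables with trivial kernels. In every such solution both laws are Marchenko--Pastur.
\item[(ii)] Equations \eqref{cl} have a solution in independent positive variables, with densities of the form \eqref{dens}, in which neither law is gamma.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the positive orders $(p',q')$ used in \eqref{tilt}. If $p$ is fixed and $q\to+\infty$, then $p'=|p|$. If $q\to-\infty$, then $q'-p'=|p|$. In both cases, and for $(1,16)$, Lemma \ref{exist} provides a crossing. By Lemma \ref{cross} and \eqref{tilt}, there are $c\in(0,1)$ and a sequence of constants $(a,b)\to(c^p,c^q)$ satisfying (ii).

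Relabel the orders so that $p<q$. Since $U$ is non-degenerate, $a^{1/p}<b^{1/q}$. This excludes scalar solutions of \eqref{fr}. By Theorem \ref{free}, the second assertion of (i) holds far enough along the sequence.

It remains to show that a free solution exists. Take free variables with laws $\nu(x/\sigma,\sigma)$ and $\nu((1-x)/\sigma,\sigma)$, understood as the scalars $x$ and $1-x$ when $\sigma=0$. Define
$$H(x,\sigma)=\Big(\varphi(\U^p)^{1/p},\ \varphi(\U^q)^{1/q}-\varphi(\U^p)^{1/p}\Big)$$
on a small rectangle $[c-d,c+d]\times[0,\sigma_0]$. The spectra stay in a compact subset of $(0,\infty)$ and the mixed moments are polynomials in $(x,\sigma)$, so $H$ is continuous. We have $H(x,0)=(x,0)$. For $\sigma>0$ the second coordinate is positive, because $\U$ is not scalar.

Choose $\sigma_0$ so small that the first coordinate differs from $x$ by less than $d/2$. By the Poincar\'e--Miranda theorem, $H$ attains every point near $(c,0)$ with positive second coordinate. In particular it attains $(a^{1/p},b^{1/q}-a^{1/p})$ far enough along our sequence. By the free Lukacs property, the corresponding pair satisfies \eqref{fr}.
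\end{proof}

We have not determined the bounded set of orders for which the classical characterization holds. Nor do we know whether the restriction on $(a,b)$ in Theorem \ref{free} can be removed for all orders.

\end{document}
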